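\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,tabularx}
\usepackage{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\s}{\bm{s}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Is Model Extraction Polynomial\\ Without Persistent Neurons?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Worst-Case Lower Bounds When Every Activation State Leaks}
\titlerunning{Is Model Extraction Polynomial Without Persistent Neurons?}
\institute{}
\maketitle

\begin{abstract}
Cryptanalytic attacks recover a ReLU network from the points where its neurons change state. Ito, Miura, and Todo showed that persistent (almost always active) neurons obstruct these attacks, and proposed cross-layer extraction to get around them. This raises the question of whether extraction takes polynomial time once rare switching is no longer an issue.

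We show that in the worst case it does not. We construct networks in which every neuron is active with probability $1/2\pm o(1)$, every neuron with secret weights has explicit intersection points, and the activation pattern of every input is independent of the secret. Our lower bounds therefore hold even if each query leaks the raw output and the state of every neuron. Exact extraction needs exponentially many queries in the depth. If pseudorandom functions exist in $\mathsf{NC}^1$, then at polynomial depth no efficient attack predicts the label of a Gaussian input with probability above $1/2+o(1)$. If factoring is also hard, polynomial-time attacks limited to field operations and comparisons fail at exact extraction for \emph{almost every} choice of the secret matrices in our family. Finally, at width $w$ and large constant depth $\Delta$, assuming also that Goldreich's generator is secure on random hypergraphs, the cost of extraction with such leakage is $w^{\Theta(\Delta)}$ for worst-case input distributions. Linearizing across all layers is thus optimal up to a constant factor in the exponent.
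\end{abstract}

\section{Introduction}
The weights of a deep neural network (DNN) are expensive to obtain, and a provider who offers query access usually wants to keep them secret. They play the role of the key of a block cipher, and model extraction plays the role of a chosen-plaintext key-recovery attack.

For ReLU networks, the known attacks exploit the inputs at which a neuron changes state. Each such input gives a linear equation in the weights of that neuron. The first attacks found these inputs from raw outputs~\cite{JCB20,CJM20,CCH24}. Later attacks work in the \emph{hard-label setting}~\cite{CDG24,CCH25}, in which Carlini et al.~\cite{CCH25} find them as bends of the decision boundary. Following~\cite{IMT25}, we call these bends \emph{intersection points}. Coqueret et al.~\cite{CCSZ} go further and read the states of individual neurons through a side channel.

Ito, Miura, and Todo~\cite{IMT25} questioned whether the hard-label attack is polynomial. In their experiments, some neurons switch with a probability that decays exponentially with the depth. These neurons are \emph{persistent} (almost always active) or \emph{dead} (almost always inactive), and their intersection points are out of reach. The remedy in~\cite{IMT25}, \emph{cross-layer extraction}, recovers the contribution of persistent neurons from the intersection points of the next layer. When it succeeds, the extracted model errs with probability at most $\varepsilon$ times the number of $\varepsilon$-persistent and $\varepsilon$-dead neurons. It has since become part of an end-to-end attack on trained models~\cite{IMT26}.

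How far can this approach be taken? One would like an efficient attack that meets this error bound on every network, perhaps by crossing more layers or by using a side channel. At the least, such an attack should succeed on networks with no persistent or dead neurons.

Existing lower bounds do not settle this. Jagielski et al.~\cite{JCB20} hide a tiny region of the input space, which is irrelevant to approximate extraction. Chen et al.~\cite{CGKM22} prove that constant-depth networks are hard to learn from queries by making them evaluate a pseudorandom function (PRF). However, this hardness disappears when neuron states leak, because every constant-depth network then becomes learnable in polynomial time (Proposition~\ref{prop:upper}). The hardness result for randomly perturbed weights in~\cite{DSV23} does not allow chosen queries.

\subsection{Our Contribution}
\subsubsection{Is Extraction Polynomial Without Persistent Neurons?}
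We construct a family of multilayer perceptrons, called \emph{selector networks}, whose secret weights are doubly stochastic matrices (Theorem~\ref{thm:network}). Every neuron is active about half of the time. Every neuron with secret weights has explicit intersection points, and each neuron that feeds it through a secret weight is active at exactly half of them. So the secret weights are also free of the \emph{local} persistence and deadness discussed in~\cite{IMT25}. Nevertheless, no activation boundary depends on the secret.

We give the attacker all other weights, the raw outputs, and the states of all neurons. Exact extraction still needs exponentially many queries in the depth (Theorem~\ref{thm:exact}). If PRFs exist in $\mathsf{NC}^1$, then at polynomial depth no efficient attack predicts labels with probability above $1/2+o(1)$ (Theorem~\ref{thm:prf}), although the error bound above would be zero. To our knowledge, this is the first cryptographic lower bound for extraction that survives the leakage of all activation states.

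\subsubsection{Hardness for Almost All Secret Matrices.}
Weights that encode a PRF are very special, whereas cryptanalytic attacks are designed for generic weights. We therefore also consider attacks built from exact field operations and comparisons, which suffice for line searches, rank tests, and kernel computations. If PRFs exist in $\mathsf{NC}^1$ and factoring is hard, any such polynomial-time attack achieves exact extraction only on a \emph{measure-zero} set of secret matrices (Theorem~\ref{thm:generic}).

\subsubsection{The Cost of Crossing Layers.}
With leaked states, linearizing across all $\Delta$ hidden layers of a width-$w$ network gives an accurate predictor in time $w^{O(\Delta)}$, for any input distribution. We prove a matching $w^{\Omega(\Delta)}$ lower bound for every large constant $\Delta$ (Theorem~\ref{thm:depth}). It assumes PRFs and the security of Goldreich's generator on random hypergraphs, and it uses a non-Gaussian input distribution.

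All our networks are constructed. We make no claim that training produces them.

\section{Preliminaries}
Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab:notation}
\begin{tabularx}{0.95\textwidth}{cX}
\hline
Symbol & Description\\ \hline
$\sigma$ & ReLU function $\max\{\cdot,0\}$, applied coordinatewise\\
$\Delta$, $w$ & number of hidden layers; largest layer size, including the input\\
$\x=(x_0,\dots,x_n)$ & input of a selector network\\
$\s=\s(\x)$ & sign vector $(\sgn x_1,\dots,\sgn x_n)$, where $\sgn 0=1$\\
$\one$, $\bm e_i$, $\bm u$ & all-ones vector; $i$th basis vector; $(\bm e_1-\bm e_2)/2$\\
$\mathbf I$, $\J$ & $R\times R$ identity matrix; $R\times R$ matrix with all entries $1/R$\\
$\A$, $q_{\A}$ & tuple of secret matrices; matrix product in \eqref{eq:q}\\
\hline
\end{tabularx}
\end{table}

\begin{definition}[ReLU network]
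A ReLU network of depth $\Delta$ computes $\bm z^{(0)}=\x$ and $\bm z^{(\ell)}=\sigma(\mathbf W^{(\ell)}\bm z^{(\ell-1)}+\bm b^{(\ell)})$ for $1\le\ell\le\Delta$. Its output $f(\x)\in\R$ is an affine function of $\bm z^{(\Delta)}$, which we regard as the difference of two logits. The label is $+1$ if $f(\x)>0$ and $-1$ otherwise. A neuron is active if its value is positive. The activation pattern of layer $\ell$ is the $0/1$ vector $\bm d^{(\ell)}(\x)$ that marks its active neurons.
\end{definition}

\begin{definition}[Following~\cite{IMT25}]
For an input density $p_{\x}$, a neuron is $\varepsilon$-dead if it is active with probability at most $\varepsilon$, and $\varepsilon$-persistent if it is inactive with probability at most $\varepsilon$. An intersection point of a neuron is a point of the decision boundary at which this neuron, and no other, changes state.
\end{definition}

The \emph{orthant} of $\s\in\{\pm1\}^n$ is the set of inputs with sign vector $\s$. We call $p_{\x}$ \emph{sign-symmetric} if $(x_0,|x_1|,\dots,|x_n|)$ is distributed as under the standard Gaussian, and $\s$ is independent of this vector and has the same law as $-\s$. The standard Gaussian is sign-symmetric.

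\subsubsection{Adversarial Capabilities and Objectives.}
The attacker knows the architecture and every parameter that we do not declare secret. It can draw samples from $p_{\x}$, and it can adaptively query the \emph{state oracle}
\[
\x\longmapsto\bigl(f(\x),\bm d^{(1)}(\x),\dots,\bm d^{(\Delta)}(\x)\bigr).
\]
Lower bounds for this oracle also hold in the hard-label and soft-label settings.

\emph{Exact extraction} asks for a classifier that has the labels of the target almost everywhere. For approximate extraction, the \emph{fidelity} of an attack is the probability that its classifier agrees with the target on a fresh $\x\sim p_{\x}$. The probability is also over the target and the run of the attack. An \emph{efficient} attack is a randomized polynomial-size circuit that makes rational queries and outputs a circuit as its classifier. It reads real inputs as a sign and polynomially many digits.

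\subsubsection{Cryptographic Assumptions.}
Each theorem states which of the following it uses. All adversaries are polynomial-size circuits.

\begin{assumption}[PRFs in $\mathsf{NC}^1$]\label{as:prf}
There is a PRF family $F_k:\{\pm1\}^n\to\{\pm1\}$ in which every $F_k$ has a Boolean circuit of fan-in two and depth $O(\log n)$.
\end{assumption}
This follows from the decisional Diffie--Hellman assumption, and also from the hardness of factoring Blum integers~\cite{NR04}.

\begin{assumption}[Factoring]\label{as:fact}
The product of a uniform $\nu$-bit prime and an independent uniform $(\nu+1)$-bit prime can be factored only with probability negligible in $\nu$.
\end{assumption}

\begin{assumption}[Goldreich's generator~\cite{Gol00}]\label{as:prg}
There is $c_0>0$ such that every sufficiently large constant $d$ admits a predicate $P:\{0,1\}^d\to\{\pm1\}$ with the following property. Let $k\in\{0,1\}^\kappa$ be uniform, let $N=\lceil\kappa^{c_0d}\rceil$, and let $E_1,\dots,E_N$ be independent uniform $d$-tuples of distinct elements of $[\kappa]$. Let $y_1,\dots,y_N$ be independent uniform signs. Then every adversary distinguishes $(E_i,P(k_{E_i}))_{i\le N}$ from $(E_i,y_i)_{i\le N}$ with advantage at most $1/3$ for all large $\kappa$.
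\end{assumption}
Here $k_E$ lists the bits of $k$ indexed by $E$. This is the assumption used by Daniely and Vardi~\cite{DV21}, with the stretch exponent required to be linear in $d$. The XOR-MAJ predicates of Applebaum and Lovett~\cite{AL16} are candidates for this regime.

\section{Cross-Layer Extraction and Full Linearization}
At an intersection point of a neuron in layer $\ell+1$, its weight vector $\bm w$ and bias $b$ satisfy $\bm w^\top\bm z^{(\ell)}+b=0$. If the earlier layers are known and the collected vectors $\bm z^{(\ell)}$ affinely span a hyperplane, this determines $(\bm w,b)$ up to scale~\cite{CCH25}. We call this spanning requirement the \emph{rank condition}.

A persistent neuron in layer $\ell$ leaves one coordinate of $\bm z^{(\ell)}$ unknown. Ito et al.~\cite{IMT25} substitute its affine expression in $\bm z^{(\ell-1)}$ and treat the resulting combinations of weights as new unknowns. They point out a further difficulty: a neuron may switch globally and yet keep one state at all the intersection points in use. Such a neuron is locally persistent or locally dead.

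The same substitution can be applied to every neuron of every layer. The result is the well-known expansion of a ReLU network over paths (see, e.g.,~\cite{LS20}), which gives the following baseline without any rank condition.

\begin{proposition}[Full linearization]\label{prop:upper}
Let $N=\lceil(w+1)^{\Delta+1}/\delta\rceil$. For every network and every input distribution, querying the state oracle on $N$ samples and performing $\mathrm{poly}(N)$ arithmetic operations yields a predictor of $f(\x)$ from $(\x,\bm d^{(1)}(\x),\dots,\bm d^{(\Delta)}(\x))$ with error probability at most $\delta$. Moreover, $\mathrm{poly}(N)$ samples and $\mathrm{poly}(N)$-size linear programs yield a classifier that takes only $\x$ and has fidelity at least $1-\delta$.
\end{proposition}
\begin{proof}
Put $\Phi_\ell(\x)=(\x,1)\otimes(\bm d^{(1)}(\x),1)\otimes\dots\otimes(\bm d^{(\ell)}(\x),1)$, which has dimension at most $M=(w+1)^{\Delta+1}$. By induction, the pre-activations of layer $\ell+1$ are linear in $\Phi_\ell$, and $f$ is linear in $\Phi_\Delta$. Among $N+1$ vectors, at most $M$ lie outside the span of the others. By symmetry, a fresh $\Phi_\Delta(\x)$ lies in the span of the $N$ sampled ones with probability at least $1-M/(N+1)$, and then $f(\x)$ is determined.

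For the second claim, the state of each neuron in layer $\ell+1$ is a halfspace in $\Phi_\ell$, and the label is a halfspace in $\Phi_\Delta$. For each of these at most $w\Delta+1$ halfspaces, find one consistent with the samples by linear programming. By the VC bound~\cite{BEHW89}, $\mathrm{poly}(N)$ samples make each expected error at most $\delta/(w\Delta+1)$. On a fresh input, predict the patterns layer by layer and then the label. The result is right unless one of the halfspaces errs on the true features. \qed
\end{proof}

\section{Networks Whose Activation Patterns Reveal Nothing}\label{sec:construction}
Our networks evaluate a product of secret matrices that are chosen by the signs of the input. The difficulty is that the input is continuous. When the attacker moves from one orthant to another, neurons must switch, and the places where they switch would ordinarily reveal intermediate values of the product.

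We prevent this with a public \emph{clock} that is zero on the boundary of each orthant and grows toward its interior. As the clock advances, the layers turn on one after another. While a layer turns on, it receives a multiple of $\one$, which every doubly stochastic matrix fixes. A vector on which the secret matrices act nontrivially is injected only after all switching has ended.

\subsection{Selector Networks}
Fix integers $n,L,R\ge2$ and $m\ge1$, and a rational $\eta>0$. For $\ell\in[L]$ and $j\in[m]$, fix a public \emph{selector} $g_{\ell,j}:\{\pm1\}^n\to\{\pm1\}$. We require the following.
\begin{itemize}
\item Each selector is odd, that is, $g_{\ell,j}(-\s)=-g_{\ell,j}(\s)$.
\item For uniform $\s$, the values $g_{\ell-1,j'}(\s)$ and $g_{\ell,j}(\s)$ are independent for all $\ell\ge2$ and all $j,j'$.
\item The selectors are computed by a threshold circuit of size $S$ and depth $D$. Each gate outputs the sign of an affine form in earlier wires that has integer coefficients of magnitude $O(S+n)$ and never vanishes on $\pm1$ values.
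\end{itemize}
The secret $\A$ consists of doubly stochastic $R\times R$ matrices $\A_{\ell,j,b}$ for $2\le\ell\le L$, $j\in[m]$, and $b\in\{\pm1\}$. We set $\A_{1,j,b}=\mathbf I$ and define
\begin{equation}\label{eq:q}
\bar\A_\ell(\s)=\frac1m\sum_{j=1}^m\A_{\ell,j,g_{\ell,j}(\s)},\qquad
q_{\A}(\s)=\bm u^\top\bar\A_L(\s)\cdots\bar\A_1(\s)\,\bm e_1 .
\end{equation}
A layer \emph{carries} a signal $v$ if it contains the two neurons $\sigma(v)$ and $\sigma(-v)$. The next layer can then use $v$ and $|v|$, so we need no skip connections.

\paragraph{Step 1: The clock.}
Let $K=n^2$ and $\Lambda(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)=\max\{0,1-|z|\}$. Define
\[
\tau=\sigma\Bigl(1-\sum_{i=1}^n\Lambda(Kx_i)\Bigr)\in[0,1],\qquad t=(L+2)\tau .
\]
Then $\tau=1$ whenever $|x_i|\ge1/K$ for all $i\in[n]$. Detecting inputs near a coordinate hyperplane in this way goes back to~\cite{DV21}. The first layer contains $\sigma(Kx_i\pm1)$ and $\sigma(\pm Kx_i)$ for $i\in[n]$. The second contains, for $i\in[n]$ and $b=\pm1$, the neuron
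\[
\sigma\Bigl(1-\sum_{i'=1}^n\Lambda(Kx_{i'})-\sigma(-bKx_i)\Bigr)=\sigma(b\tau s_i).
\]
The equality is clear if $b=s_i$. If $b\ne s_i$, both sides vanish because $1-\Lambda(Kx_i)\le K|x_i|$. Thus the second layer carries every $\tau s_i$, and in particular it provides $\tau=|\tau s_1|$.

\paragraph{Step 2: The selectors.}
In every gate, multiply the constant term by the input $s_1$. By induction, a wire that computed $g(\s)$ now computes $s_1g(s_1\s)$. So every wire becomes odd, and the selectors are unchanged. A gate with linear form $z$ is implemented by the two neurons $\sigma(\tau z\pm\tau/2)$. Since $z$ is a nonzero integer,
\[
2\sigma(\tau z+\tau/2)-2\sigma(\tau z-\tau/2)-\tau=\tau\sgn z .
\]
Using $D$ layers, each of which also carries all earlier wires multiplied by $\tau$, we obtain every $\tau g_{\ell,j}$. We then add one layer of \emph{control neurons}
\[
\sigma(\pm\tau g_{\ell,j}),\qquad \sigma(\pm\tau s_1),\qquad \sigma(\pm ts_1-i)\quad(1\le i\le L+1),
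\]
and repeat them in every later hidden layer except the last. Since $\sigma(t-i)=\sigma(ts_1-i)+\sigma(-ts_1-i)$, they provide the signals
\[
r_\ell=\sigma(t-\ell)-\sigma(t-\ell-1)\quad(\ell\in[L]),\qquad \rho=\sigma(t-L-1),
\]
all of which lie in $[0,1]$.

\paragraph{Step 3: The program layers.}
Define $\bm\lambda_j\in\R^R$ by $\lambda_{j,i}=L+1+(j-1)R+i$. These numbers are distinct and at least $L+2$. Let $\bm H_0=\rho\,\bm e_1$. For $\ell\in[L]$, the $\ell$th program layer contains, for each $(j,b)$, a \emph{block} of $R$ \emph{program neurons}
\begin{equation}\label{eq:block}
\bm h_{\ell,j,b}=\sigma\Bigl(\A_{\ell,j,b}\bm H_{\ell-1}+\one-(1-r_\ell)\bm\lambda_j-(L+2)^2\,\sigma(-b\tau g_{\ell,j})\,\one\Bigr),
\end{equation}
and we put $\bm H_\ell=\frac1m\sum_{j,b}\bm h_{\ell,j,b}$. A block is \emph{selected} if $b=g_{\ell,j}(\s)$. The only secret weights are those between program neurons of consecutive layers.

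\paragraph{Step 4: The accumulator and the output.}
Let $v_1=\eta x_0$ and
\[
v_{\ell+1}=v_\ell+\one^\top\bm H_\ell-(R\ell+1)\qquad(\ell\in[L]).
\]
The $\ell$th program layer carries $v_\ell$, and all layers before the first program layer carry $v_1$. The output is $f_{\A}=v_{L+1}+\bm u^\top\bm H_L$. The accumulator makes the switch of each program neuron visible on the decision boundary.

The resulting network has depth $L+D+3$ and width $O(n+S+m(L+R))$.

\subsection{Analysis of the Activation Patterns}
\begin{lemma}\label{lem:dynamics}
For every input and every $\ell\in[L]$, unselected blocks are inactive and $\bm0\le\bm H_\ell\le(\ell+1)\one$. A selected block $(\ell,j,b)$ behaves as follows.
\begin{enumerate}
\item[(a)] If $t\le\ell$, it is inactive.
\item[(b)] If $\ell<t<\ell+1$, its pre-activation is $\ell\one-(\ell+1-t)\bm\lambda_j$.
\item[(c)] If $t\ge\ell+1$, all its neurons are active, and $\bm H_\ell=\ell\one+\rho\,\bar\A_\ell(\s)\cdots\bar\A_1(\s)\bm e_1$.
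\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$. The bound and the formula in (c) hold for $\bm H_0$ and all $t$. Since the rows of $\A_{\ell,j,b}$ are probability vectors,
\[
\one\le\A_{\ell,j,b}\bm H_{\ell-1}+\one\le(\ell+1)\one\le(L+1)\one .
\]
If $t\le\ell$, then $r_\ell=0$, and $\lambda_{j,i}\ge L+2$ makes all pre-activations in \eqref{eq:block} negative.

Now let $t>\ell$. In an unselected block, the last term of \eqref{eq:block} subtracts $(L+2)t>L+2$, so the block is inactive. In a selected block that term is zero. Also, $\bm H_{\ell-1}$ is given by the formula in (c). If $t<\ell+1$, then $\rho=0$, so $\bm H_{\ell-1}=(\ell-1)\one$. Together with $r_\ell=t-\ell$, this gives (b). If $t\ge\ell+1$, then $r_\ell=1$, and the block equals $\A_{\ell,j,b}\bm H_{\ell-1}+\one$. Averaging over $j$ gives (c). The bound on $\bm H_\ell$ follows in all three cases. \qed
\end{proof}

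\begin{theorem}[Properties of Selector Networks]\label{thm:network}
For every secret $\A$, the following hold.
\begin{enumerate}
\item The activation pattern of every input is independent of $\A$, and
\begin{equation}\label{eq:output}
f_{\A}(\x)=\eta x_0+\varphi(t)+\rho\,q_{\A}(\s),
\end{equation}
where $\varphi$ is independent of $\A$ and $\varphi(L+2)=0$. A state-oracle query can be answered from the single value $q_{\A}(\s(\x))$ and one evaluation of a public network.
\item Under any sign-symmetric density, every hidden neuron is active with probability between $1/2-1/n$ and $1/2+1/n$.
\item The $i$th neuron of block $(\ell,j,b)$ has an explicit intersection point, independent of $\A$, in each orthant with $g_{\ell,j}(\s)=b$. The decision boundary bends there. If $\ell\ge2$, each program neuron of layer $\ell-1$ is active at exactly half of these $2^{n-1}$ points.
\end{enumerate}
\end{theorem}
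\begin{proof}
We prove the three claims in order.

\paragraph{(1) Independence of the secret.}
The neurons of Steps 1 and 2 do not involve $\A$. By Lemma~\ref{lem:dynamics}, the $i$th neuron of block $(\ell,j,b)$ is active if and only if
\begin{equation}\label{eq:threshold}
g_{\ell,j}(\s)=b\quad\text{and}\quad t>\theta_{\ell,j,i}:=\ell+1-\ell/\lambda_{j,i}\in(\ell,\ell+1).
\end{equation}
In cases (a) and (b), $\bm H_\ell$ depends only on $t$. In case (c), $\one^\top\bm H_\ell=R\ell+\rho$ because all column sums are one. Hence each $v_\ell-\eta x_0$ is a function of $t$ that is independent of $\A$ and vanishes at $t=L+2$. This covers the accumulator neurons.

If $t<L+1$, then $\rho=0$ and $\bm u^\top\bm H_L$ depends only on $t$. Otherwise $\bm u^\top\bm H_L=\rho\,q_{\A}(\s)$, since $\bm u^\top\one=0$. This proves \eqref{eq:output}. To answer a query, evaluate the network whose secret matrices all equal $\J$, for which $q\equiv0$, and add $\rho\,q_{\A}(\s)$ to its output.

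\paragraph{(2) Activation probabilities.}
The event that $|x_i|>1/K$ for all $i\in[n]$ has probability at least $1-n/K=1-1/n$, and it is independent of $(x_0,\s)$. On this event, $\tau=1$, $t=L+2$, and $v_\ell=\eta x_0$. The state of each accumulator neuron is then given by the sign of $x_0$. Every other neuron is active exactly when one wire of the circuit in Step 2, possibly an input wire, takes a prescribed value. All wires are odd, so the conditional probability is $1/2$ in both cases.

\paragraph{(3) Intersection points.}
Let $\theta=\theta_{\ell,j,i}$, and choose
\[
x_0=-\frac{\varphi(\theta)}{\eta},\qquad x_1=\frac{s_1\theta}{(L+2)K},\qquad x_{i'}=s_{i'}\quad(2\le i'\le n).
\]
Near this point, $\s$ is constant, $0<K|x_1|<1$, and $t=(L+2)K|x_1|$ is a noninteger below $L+1$. So no neuron of Steps 1 and 2 switches. The thresholds in \eqref{eq:threshold} are distinct, so exactly one program neuron switches.

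At the point itself, $f_{\A}=0$ by \eqref{eq:output}. Since $\rho=0$, we have $\bm H_{\ell'}\le\ell'\one$ for all $\ell'$. The vector $\one+\bm u$ is positive and its entries sum to $R$. Therefore
\[
v_L=RL+1-(\one+\bm u)^\top\bm H_L\ge1,\qquad v_{\ell'}\ge v_{\ell'+1}+1\quad(\ell'<L),
\]
and no accumulator neuron switches.

Locally, the decision boundary is the graph $x_0=-\varphi(t)/\eta$. By Lemma~\ref{lem:dynamics}, the slope of $\varphi$ jumps at $\theta$ by $\lambda_{j,i}/m$ if $\ell<L$, and by $(1+u_i)\lambda_{j,i}/m$ if $\ell=L$. Both are nonzero, so the boundary bends. Finally, $t>\ell$, so a block of layer $\ell-1$ is active exactly when it is selected. The selectors are odd and those of consecutive layers are independent, so this happens at half of the points. \qed
\end{proof}

\subsubsection{Encoding General Matrix Products.}
Call an $R\times R$ matrix \emph{centered} if all its row and column sums are zero. The next lemma lets us express arbitrary matrix products in the form \eqref{eq:q}.

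\begin{lemma}\label{lem:center}
Let $\bm\alpha,\bm\beta\in\mathbb Q^{R-1}$ and $h\ge2$. There are rational linear maps $\Psi_1,\dots,\Psi_h$ from $(R-1)\times(R-1)$ matrices to centered matrices such that, for all $\B_1,\dots,\B_h$,
\[
\bm\alpha^\top\B_h\cdots\B_1\bm\beta=\bm u^\top\bigl(\J+\Psi_h(\B_h)\bigr)\cdots\bigl(\J+\Psi_1(\B_1)\bigr)\bm e_1 .
\]
\end{lemma}
\begin{proof}
Let the columns of $\mathbf U$ be a rational basis of $\one^\perp$, and put $\mathbf V=(\mathbf U^\top\mathbf U)^{-1}\mathbf U^\top$. Then $\mathbf V\mathbf U$ is the identity, and $\mathbf U\B\mathbf V$ is centered for every $\B$. Since $\bm u^\top\mathbf U$ and $\mathbf V\bm e_1$ are nonzero, there are rational matrices $\mathbf X,\mathbf Y$ with $\bm u^\top\mathbf U\mathbf X=\bm\alpha^\top$ and $\mathbf Y\mathbf V\bm e_1=\bm\beta$. Set $\Psi_1(\B)=\mathbf U\B\mathbf Y\mathbf V$, $\Psi_h(\B)=\mathbf U\mathbf X\B\mathbf V$, and $\Psi_i(\B)=\mathbf U\B\mathbf V$ otherwise. Every term that contains $\J$ vanishes, because $\J$ annihilates centered matrices on both sides and $\bm u^\top\J=\bm0^\top$. \qed
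\end{proof}

\section{Extraction Without Persistent Neurons Is Still Hard}
In this section we use the \emph{cyclic} selector network. It has $m=1$, $R=5$, and $\eta=1/(2n)$, and its selectors are $g_{\ell,1}(\s)=s_{i(\ell)}$, where $i(\ell)\in[n]$ and $i(\ell)\equiv\ell\pmod n$. Thus $D=0$, the depth is $L+3$, and the width is $O(n+L)$. By \eqref{eq:output},
\begin{equation}\label{eq:cyclic}
f_{\A}(\x)=\frac{x_0}{2n}+q_{\A}(\s)\qquad\text{whenever }\tau=1 .
\end{equation}

\subsection{Exponential Queries Required for Exact Extraction}
We first hide a single orthant. The argument is the usual one for a hidden region, as in~\cite{JCB20}. Here it needs no rarely switching neuron, and leaked states do not help.

\begin{theorem}\label{thm:exact}
There is a set of $2^n$ cyclic selector networks of depth $n+4$ and width $O(n)$ with the following property. For a uniform target from this set, any algorithm that makes $Q$ state-oracle queries achieves exact extraction with probability at most $(Q+1)/2^n$.
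\end{theorem}
\begin{proof}
Let $L=n+1$. For $\s^*\in\{\pm1\}^n$ and $\ell\ge2$, set $\A_{\ell,1,b}=\mathbf I$ if $b=s^*_{i(\ell)}$, and $\A_{\ell,1,b}=\J$ otherwise. Then $q_{\A}(\s^*)=1/2$, and $q_{\A}$ vanishes elsewhere. By \eqref{eq:cyclic}, any two of these classifiers differ on a set of positive measure.

Fix the coins of the algorithm and run it against $q\equiv0$. It queries at most $Q$ orthants. By Theorem~\ref{thm:network}, the run is identical for every $\s^*$ outside them, and its output is correct for at most one such $\s^*$. \qed
\end{proof}

\subsection{Approximate Extraction Breaks a Pseudorandom Function}
Cross-layer extraction tolerates a small error, so it can ignore one orthant. The next theorem excludes even a large error.

\begin{theorem}\label{thm:prf}
Under Assumption~\ref{as:prf}, there are a polynomial $L(n)$ and a distribution of cyclic selector networks, whose secret matrices are permutation matrices, with the following property. For Gaussian inputs, every efficient attack with the state oracle has fidelity at most $1/2+2/n$ for all large $n$.
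\end{theorem}
The attacker does not lack information here. There are at most $120^{2L}$ such networks, so $O(L/\delta)$ random queries and exhaustive search achieve error $\delta$ with high probability.

\begin{proof}
We use Barrington's theorem~\cite{Bar89}. Let $\pi$ be a $5$-cycle, and consider a Boolean circuit of fan-in two and depth $h$. Then there is a sequence of at most $4^h$ instructions, each choosing one of two permutations of $[5]$ according to one input bit, whose product is $\pi$ if the circuit accepts and the identity otherwise.

Apply this to the condition $F_k(\s)=-1$, with $\pi(1)=2$. Give each instruction a run of $n$ consecutive program layers, starting from layer $2$. Place its two permutation matrices in the layer that reads its bit, and use $\mathbf I$ everywhere else. A polynomial $L(n)$ that is independent of $k$ suffices, and $q_{\A}=F_k/2$. By \eqref{eq:cyclic}, the label of $\x$ is $F_k(\s(\x))$ whenever $\tau=1$ and $|x_0|<n$. This event has probability at least $1-1/n-1/n^2$.

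Given an attack, we build a distinguisher with oracle access to a function $F$. It answers each query by Theorem~\ref{thm:network}, using $F(\s)/2$ in place of $q_{\A}(\s)$. It then draws a Gaussian $\x^*$ and accepts if the extracted classifier outputs $F(\s(\x^*))$ on $\x^*$. If $F=F_k$, it accepts with probability at least the fidelity minus $1/n+1/n^2$, up to a negligible sampling error. If $F$ is a random function, it accepts with probability at most $1/2+Q2^{-n}$, where $Q$ is the number of queries. The two probabilities differ negligibly, which proves the bound. \qed
\end{proof}

\subsection{Algebraic Attacks Fail for Almost All Secret Matrices}
A cryptanalytic attack is usually allowed to fail on a degenerate set of weights, and the weights in Theorem~\ref{thm:prf} have measure zero. We now show that, for exact algebraic attacks, hardness at these special weights spreads to almost all secret matrices.

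\begin{definition}[Algebraic attack]
An algebraic attack of cost $T$ is a finite computation tree of depth at most $T$. It starts with the constants $0$ and $1$, and with coins $\bm\omega\in\R^T$ drawn from a fixed density. A node applies $+$, $-$, $\times$, or $\div$ to earlier values, branches on the sign of a value, or calls the state oracle on a vector of earlier values. No run divides by zero. A leaf outputs a feedforward network with at most $T$ parameters, each of which is a computed value. This network may have skip connections and neurons without ReLU.
\end{definition}

Exact line searches to the next boundary, rank tests, and kernel computations can be carried out in this model. It also allows the removal of ReLUs that cross-layer extraction performs. It does not include square roots or limits of iterations. Below, ``almost every'' refers to Lebesgue measure on the affine space $\mathcal A$ of tuples of $5\times5$ matrices whose row and column sums are all one. The doubly stochastic tuples form a full-dimensional subset of $\mathcal A$.

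\begin{theorem}\label{thm:generic}
Under Assumptions~\ref{as:prf} and~\ref{as:fact}, there is a polynomial $L(n)$ such that the following holds for every polynomial $T$, all large $n$, and every algebraic attack of cost $T(n)$ on the cyclic selector network. For almost every doubly stochastic secret $\A$, with probability one, the output network mislabels a set of positive measure in every orthant that the attack did not query.
\end{theorem}

The proof turns a successful attack into a polynomial that has a small circuit and vanishes on the values of every $q_{\A}$. It then uses this polynomial as a distinguisher, in the spirit of algebraic natural proofs~\cite{FSV17,GKSS17}. One obstacle remains. The degree may be exponential in $T$, so the polynomial could vanish on all short integers, pseudorandom or not. We exclude this with Lipton's idea that small circuits with many roots factor integers~\cite{Lip94}.

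For an integer polynomial $Z$, let $\zeta_\nu(Z)$ be the probability that $Z(\bm y)\equiv0\pmod p$, where $p$ is a uniform $\nu$-bit prime and $\bm y$ is uniform modulo $p$.

\begin{lemma}\label{lem:roots}
Under Assumption~\ref{as:fact}, the following holds for every polynomial $T$ and all large $n$. If $Z\ne0$ is computed from its variables and the constant $1$ by at most $T(n)$ additions, subtractions, and multiplications, then $\zeta_n(Z)<1/2$.
\end{lemma}
\begin{proof}
We may assume that $T$ is increasing and that $T=T(n)\ge n$. By induction on the number of operations, $Z$ has degree at most $2^T$, and the absolute values of its coefficients sum to at most $2^{2^T}$. A fixed nonzero coefficient therefore has at most $2^T$ prime factors, while there are $\Omega(4^T/T)$ primes of $2T$ bits. Modulo every other such prime, the Schwartz--Zippel lemma applies. Hence $\zeta_{2T}(Z)=O(T2^{-T})<1/2$.

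If $\zeta_n(Z)\ge1/2$, there is thus $\nu\in[n,2T)$ with $\zeta_\nu(Z)\ge1/2>\zeta_{\nu+1}(Z)$. Let $M=pp'$, where $p$ and $p'$ are uniform primes of $\nu$ and $\nu+1$ bits. Choose $\bm y$ uniformly modulo $M$ and compute $\gcd(Z(\bm y)\bmod M,\,M)$. By the Chinese remainder theorem, the result is $p$ with probability $\zeta_\nu(Z)(1-\zeta_{\nu+1}(Z))>1/4$. Since $\nu\ge n$, this circuit has size polynomial in $\nu$. By Assumption~\ref{as:fact}, this can happen for only finitely many $n$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:generic}]
Formula \eqref{eq:q} defines $q_{\A}(\s)$ as a polynomial on all of $\mathcal A$.

\paragraph{(1) The space $\mathcal A$ contains pseudorandom integer functions.}
For keys $k_0,\dots,k_{2n-1}$, let
\[
G(\s)=\sum_{j=0}^{2n-1}2^j\,\frac{1+F_{k_j}(\s)}2 .
\]
Arithmetizing the Boolean gates gives a formula over $\mathbb Q$ of depth $h=O(\log n)$ that equals $G$ on $\{\pm1\}^n$. By the theorem of Ben-Or and Cleve~\cite{BC92}, a formula of depth $h$ is a fixed entry of a product of at most $4^h$ matrices of size $3\times3$, each depending on at most one variable. Pad these matrices to size $4\times4$, insert identities to obtain the cyclic reading order, and apply Lemma~\ref{lem:center}. This gives a polynomial $L(n)$ such that, for all keys, $G=q_{\A}$ for some $\A\in\mathcal A$. This $\A$ may have negative entries. We use it only in a polynomial identity.

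\paragraph{(2) Success gives a polynomial equation.}
By Theorem~\ref{thm:network}, we can replace each oracle call with polynomially many operations and sign tests, and one lookup of $q_{\A}$. A path of the resulting tree determines the distinct sign vectors $\s^1,\dots,\s^N$ that are looked up. Along the path, every value is a rational function of $\bm\omega$ and the answers $y_i=q_{\A}(\s^i)$.

Suppose that the output network $\hat f$ is correct almost everywhere in an unqueried orthant $\s^0$. For $\bm\xi\in(1,2)^n$, consider the line on which $x_i=s^0_i\xi_i$ for $i\in[n]$ and $x_0$ varies. For almost every $\bm\xi$, the labels agree almost everywhere on this line. By \eqref{eq:cyclic}, the true label changes from $-1$ to $+1$ at $x_0=-2n\,q_{\A}(\s^0)$. Since $\hat f$ is continuous and piecewise affine, it vanishes there. On a short interval to the right, it has a constant activation pattern and equals $\psi_1x_0+\psi_0$ with $\psi_1>0$. Therefore
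\[
q_{\A}(\s^0)=\frac{\psi_0}{2n\psi_1}.
\]
Fix the path, $\s^0$, and this activation pattern. Then the right-hand side is computed from $(y_1,\dots,y_N,\bm\omega,\bm\xi)$ by polynomially many field operations. Keeping numerators and denominators separately, we write it as $Z_0/Z_1$. Here $Z_0$ and $Z_1$ are integer polynomials computed from the variables and $1$ by polynomially many ring operations, and $Z_1$ is nonzero at the point considered. With $Z=y_0Z_1-Z_0$, we obtain
\begin{equation}\label{eq:annihilate}
Z\bigl(q_{\A}(\s^0),\dots,q_{\A}(\s^N),\bm\omega,\bm\xi\bigr)=0 .
\end{equation}
The polynomial $Z$ is nonzero, because $Z_1\ne0$ and neither $Z_0$ nor $Z_1$ involves $y_0$.

\paragraph{(3) The equation holds everywhere.}
Suppose that the conclusion of the theorem fails for some $n$. There are finitely many choices of the path, $\s^0$, and the pattern. By Fubini's theorem, for one of them $Z\ne0$ and \eqref{eq:annihilate} holds on a set of $(\A,\bm\omega,\bm\xi)$ of positive measure. The left-hand side is a polynomial on the affine space $\mathcal A\times\R^{T+n}$, so it vanishes identically. By step (1),
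\begin{equation}\label{eq:test}
Z\bigl(G(\s^0),\dots,G(\s^N),\bm z\bigr)=0\qquad\text{for all keys and all }\bm z\in\mathbb Z^{T+n}.
\end{equation}

\paragraph{(4) The distinguisher.}
Suppose that this happens for infinitely many $n$. By Lemma~\ref{lem:roots}, for each large such $n$ there is an $n$-bit prime $p$ modulo which $Z$ vanishes at fewer than half of all points. Hard-wire $p$, $Z$, and $\s^0,\dots,\s^N$ into a circuit with $2n$ function oracles. The circuit forms the integers $G(\s^i)$, draws $\bm z$ uniformly modulo $p$, and accepts if \eqref{eq:test} holds modulo $p$.

With PRF oracles, it always accepts. With random oracles, the $G(\s^i)$ are independent and uniform in $\{0,\dots,4^n-1\}$, because the $\s^i$ are distinct. Each is within statistical distance $2^{-n}$ of uniform modulo $p$, so the circuit accepts with probability at most $1/2+o(1)$. A hybrid argument over the $2n$ keys contradicts Assumption~\ref{as:prf}. \qed
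\end{proof}

\section{The Exponent Must Grow Linearly with the Depth}
By Proposition~\ref{prop:upper}, superpolynomial hardness requires unbounded depth. At constant depth, one can still ask for a better exponent than that of full linearization.

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:depth}
Under Assumptions~\ref{as:prf} and~\ref{as:prg}, there is $c>0$ such that the following holds for every sufficiently large constant $\Delta$. For an infinite sequence of $w$, there is a distribution over pairs of a selector network, of depth at most $\Delta$ and width at most $w$, and a sign-symmetric density $p_{\x}$. Against it, every efficient attack that draws fewer than $w^{c\Delta}$ samples from $p_{\x}$ has fidelity at most $5/6+o(1)$, even if it makes any polynomial number of state-oracle queries.
\end{theorem}
In particular, fidelity $0.9$ requires time $w^{\Omega(\Delta)}$. The proof uses one program layer for each key bit that the predicate reads. Chosen queries would reveal the key, so we neutralize them with digital signatures, following Angluin and Kharitonov~\cite{AK95}. Verification involves no secret, so its activation pattern may leak. Assumption~\ref{as:prf} is used only to obtain one-way functions, which give signatures that are existentially unforgeable under chosen-message attack~\cite{Rom90}.

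\begin{proof}
Fix a large constant $d$ and its predicate $P$. Choose a uniform $k\in\{0,1\}^\kappa$ and an independent signature key pair with security parameter $\kappa$.

\paragraph{(1) The public selectors.}
A \emph{certificate} $\bm a$ is a $\pm1$ string that contains a message of $d$ blocks of $\lceil\log_2\kappa\rceil$ bits, a signature, and a value for each wire of the fan-in-two verification circuit. It is \emph{valid} if these values form an accepting computation. Validity is a conjunction of conditions on at most three bits each. For $\ell\in[d]$ and $j\in[\kappa]$, let $\chi_{\ell,j}(\bm a)=1$ if $\bm a$ is valid and its $\ell$th block encodes $j$, and let $\chi_{\ell,j}(\bm a)=-1$ otherwise.

Write $\s=(s_1,\mu_1,\dots,\mu_d,\bm a')$, let $n$ be its length, and put $\bm a=s_1\bm a'$. By padding, we may assume $n\ge\kappa$. Take $L=d+1$, $m=\kappa+1$, and $g_{1,j}=s_1$ for all $j$. For $\ell\in[d]$, take
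\[
g_{\ell+1,j}=\mu_\ell\,\chi_{\ell,j}(\bm a)\quad(j\le\kappa),\qquad g_{\ell+1,m}=\mu_\ell .
\]
Negating $\s$ leaves $\bm a$ unchanged, so the selectors are odd. The fresh sign $\mu_\ell$ makes those of consecutive layers independent. They have threshold circuits of depth at most $D_0$ and size $\kappa^{O(1)}$. For large $\kappa$, neither $D_0$ nor this exponent depends on $d$.

\paragraph{(2) The secret matrices.}
Let $R=2^d+1$. For $z\in\{0,1\}$, let $\B_\ell(z)$ be the diagonal matrix indexed by $\{0,1\}^d$ whose entry is $1$ at the strings with $\ell$th bit $z$, and $0$ elsewhere. If $\bm\alpha$ is the truth table of $P$, then
\[
P(z_1,\dots,z_d)=\bm\alpha^\top\B_d(z_d)\cdots\B_1(z_1)\one .
\]
Take the maps $\Psi_\ell$ from Lemma~\ref{lem:center}, and define
\[
\mathbf C_{\ell,j}=\Psi_\ell(\B_\ell(k_j))\ \ (j\le\kappa),\quad
\mathbf C_{\ell,m}=\sum_{j\le\kappa}\mathbf C_{\ell,j},\quad
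\A_{\ell+1,j,b}=\J+\frac{b}{\kappa^2}\,\mathbf C_{\ell,j}.
\]
The matrices $\mathbf C_{\ell,j}$ are centered, and for fixed $d$ their entries are $O(\kappa)$. So the secret matrices are doubly stochastic for large $\kappa$. With $\gamma=2/(m\kappa^2)$,
\[
\bar\A_{\ell+1}(\s)=\J+\gamma\mu_\ell\sum_{j\le\kappa}\frac{1+\chi_{\ell,j}(\bm a)}2\,\mathbf C_{\ell,j}.
\]
Hence $q_{\A}(\s)=0$ if $\bm a$ is invalid. If $\bm a$ is a valid certificate for a tuple $E$, then Lemma~\ref{lem:center} gives
\begin{equation}\label{eq:prg}
q_{\A}(\s)=\gamma^d\mu_1\cdots\mu_d\,P(k_E).
\end{equation}
Set $\eta=\gamma^d/n$. The network has depth at most $d+D_0+4$. For large $\kappa$, its width is at most $w:=\kappa^{c_1}$, where $c_1$ is an integer independent of $d$.

\paragraph{(3) The input density.}
To sample from $p_{\x}$, choose a uniform tuple $E$ of distinct indices, sign it, and form its certificate $\bm a$. Choose $s_1,\mu_1,\dots,\mu_d$ uniformly, put $\bm a'=s_1\bm a$, and draw $(x_0,|x_1|,\dots,|x_n|)$ as under the Gaussian. This density is sign-symmetric. By \eqref{eq:output} and \eqref{eq:prg}, the label is $\mu_1\cdots\mu_dP(k_E)$ with probability at least $1-1/n-1/n^2$.

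\paragraph{(4) The reduction.}
Consider an attack that draws fewer than $\kappa^{c_0d}$ samples, hence at most $N-1$. Given $(E_i,y_i)_{i\le N}$, the distinguisher generates its own signature keys and builds the public part of the network. It produces the $i$th sample from $E_i$. It answers queries by Theorem~\ref{thm:network}, with the following value of $q$.
\begin{itemize}
\item For an invalid certificate, it uses $0$.
\item For a valid certificate of a tuple $E_i$ that it has already signed, it uses $\gamma^d\mu_1\cdots\mu_d\,y_i$.
\item For any other valid certificate, it stops and rejects.
\end{itemize}
Finally, it produces a test input from $E_N$ and accepts if the extracted classifier outputs $\mu_1\cdots\mu_d\,y_N$.

If $y_i=P(k_{E_i})$ for all $i$, the simulation is faithful unless the attack forges a signature, which has negligible probability. The distinguisher then accepts with probability at least the fidelity minus $o(1)$. If the $y_i$ are uniform, then $y_N$ is independent of the prediction, and it accepts with probability at most $1/2$. By Assumption~\ref{as:prg}, the fidelity is at most $1/2+1/3+o(1)$.

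For large $\Delta$, choose $d=\Delta-D_0-4\ge\Delta/2$. Then $\kappa^{c_0d}\ge w^{c\Delta}$ with $c=c_0/(2c_1)$. \qed
\end{proof}

\subsection{Discussion}
\subsubsection{Where Existing Attacks Stop.}
Around the intersection points of program layer $\ell$, we have $\bm H_{\ell-1}=(\ell-1)\one$. The boundary equations therefore contain only the row sums of the secret matrices, and the rank condition fails however many points are collected. The secret acts only when $t>L+1$. In that region, the selected blocks are active in all $L$ program layers, so they behave like persistent neurons, and no deeper activation boundary is left to exploit.

Our results thus do not contradict~\cite{CCH25,IMT25}, whose analyses assume sufficient rank. They show that balanced activation probabilities and plentiful intersection points cannot replace that assumption, for these algorithms or for any other efficient attack.

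\subsubsection{Scope of the Construction.}
The third claim of Theorem~\ref{thm:network} concerns program neurons and secret weights. The other neurons may share activation boundaries and may be locally persistent or dead, but the attacker knows all their incoming and outgoing weights. Theorem~\ref{thm:generic} is generic only in the secret matrices, with the public weights fixed, and it does not exclude numerical approximation.

\section{Conclusion}
Persistent neurons are not the only obstacle to polynomial-time extraction. We constructed networks in which every neuron is active about half of the time and whose activation boundaries are all independent of the secret. If PRFs exist in $\mathsf{NC}^1$, no efficient extension of cross-layer extraction can have its error bounded, on all networks, by the switching probabilities of the persistent and dead neurons. This remains true with a perfect side channel on the neuron states. If Assumption~\ref{as:prg} also holds, the worst-case cost with such a side channel is $w^{\Theta(\Delta)}$ at large constant depth.

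Two questions remain open. The first is whether Theorem~\ref{thm:depth} holds for Gaussian inputs. The second is whether extraction with leaked states stays hard when all weights, including the public ones, are randomly perturbed.

\end{document}
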